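# On the Approximability of Hotlink Assignments in Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A web site is modeled as a rooted directed acyclic graph with $n$ nodes, each with an access probability. A hotlink assignment gives every node at most one extra edge to a descendant. Its cost is the expected distance from the root, and its gain is the resulting decrease in that quantity. We give a randomized constant-factor approximation for the cost in time $n^{O(\log n)}$. In randomized polynomial time we obtain factor $\varepsilon\log n+O(1)$ for the cost and $O(n^{\varepsilon})$ for the gain, for every fixed $\varepsilon>0$. Unless FPT = W[1], no deterministic polynomial time algorithm achieves factor $o(\log n)$ for the cost or $n^{o(1)}$ for the gain. Under the Exponential Time Hypothesis, a constant factor for the cost requires time $n^{(\log n)^{\Omega(1)}}$. The lower bounds extend to randomized algorithms under the randomized forms of these assumptions.

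## 1 Introduction

### 1.1 Motivation and Formulation

Popular pages of a web site can be brought closer to the home page by adding shortcuts. Shortcuts that leave the home page are called *bookmarks*. Asahiro, Miyano, Murata and Ono [1] showed that $1-1/e$ is the approximation threshold for the gain of $k$ bookmarks in a directed acyclic graph (DAG). They pointed out that no inapproximability result was known for *hotlinks*, where every page may carry one shortcut. This paper determines how well hotlinks can be placed in a DAG in polynomial time, and shows that quasi-polynomial time does far better.

Let $G=(V,E)$ be a DAG with $n\ge2$ nodes, all reachable from a root $r$. Each node $v$ has an access probability $p_v$. A *descendant* of $u$ is a node reachable from $u$ by a nonempty path. A *hotlink assignment* $h$ gives each node at most one additional edge, which leads to one of its descendants. Let $G\oplus h$ be the resulting graph. Let $d(v)$ and $d_h(v)$ be the distances from $r$ to $v$ in $G$ and in $G\oplus h$. As in [1], users follow shortest paths. The *cost* and the *gain* of $h$ are

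$$c(h)=\sum_{v}p_v\,d_h(v),\qquad g(h)=\sum_v p_v\,\bigl(d(v)-d_h(v)\bigr).$$

**Hotlink Assignment Problem (HAP):**
INSTANCE: A rooted DAG $G$ and probabilities $p_v$.
GOAL: Find a hotlink assignment minimizing $c(h)$ (Min-HAP), or maximizing $g(h)$ (Max-HAP).

Approximation factors are written as numbers that are at least 1. For randomized algorithms, factors and running times are in expectation. Logarithms are binary, and polynomial dependence on the encoding length of the $p_v$ is suppressed.

### 1.2 Previous and Our Results

Bose et al. [3] introduced HAP and proved it NP-hard on DAGs. Most later work concerns trees. Kranakis, Krizanc and Shende [16] bounded the cost on trees in terms of the entropy $H(p)$, and Douïeb and Langerman [7] achieved cost $1.141H(p)+1$. For trees with a user who greedily takes hotlinks, Jacobs proved NP-hardness [14] and gave a 2-approximation for the cost [13], and Laber and Molinaro [17] gave an approximation scheme.

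Applying [7] to a spanning tree gives factor $O(\log n)$ for Min-HAP on DAGs. We know of no better previous bound, even in quasi-polynomial time. Our results for arbitrary DAGs are as follows.

**(Approximability)** There are randomized algorithms that approximate

- Min-HAP within $O((\log n)/\ell)$ in time $n^{O(\ell)}$, for every integer $1\le\ell\le\log n$, and hence within a *constant* in time $n^{O(\log n)}$ (Theorem 1);
- Max-HAP within $O(n^\varepsilon)$ in polynomial time, for every fixed $\varepsilon>0$ (Theorem 2).

**(Inapproximability)** No deterministic algorithm approximates

- Min-HAP within $o(\log n)$, or Max-HAP within $n^{o(1)}$, in polynomial time, unless FPT = W[1] (Theorem 3);
- Min-HAP within $O((\log n)^{1/19})$ in time $n^{O((\log n)^{1/19})}$, unless the Exponential Time Hypothesis (ETH) fails (Theorem 4).

As usual in parameterized complexity, $o(\cdot)$ in Theorem 3 refers to a computable rate. Both lower bounds hold for randomized algorithms under the randomized forms of the assumptions.

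The main step toward Theorem 1 is that hotlink assignments can be mixed like prefix codes. Any assignments $h_1,\dots,h_K$, with weights $\omega_j$ summing to 1, can be combined into one random assignment $h$ such that

$$\mathbb E\,d_h(v)=O\Bigl(\min_j\bigl(d_{h_j}(v)+\log(1/\omega_j)\bigr)\Bigr)\quad\text{for every } v .$$

The penalty $\log(1/\omega_j)$ is paid only once, although the assignments may compete for the hotlink of every node on a path.

One earlier statement needs comment. In [1], Matichin and Peleg [19] are credited with a polynomial time 2-approximation for the gain on DAGs. By Theorem 3, such a guarantee cannot hold for the problem as defined above unless FPT = W[1]. We have not been able to compare our definitions with the full text of [19].

### 1.3 Related Work

Directed Steiner Tree has an $O(n^\varepsilon)$-approximation in polynomial time and a polylogarithmic one in quasi-polynomial time [5]. Hajiaghayi and Yun [11] recently excluded factor $n^{o(1)}$ in polynomial time unless FPT = W[1]; see also [20, 21]. These are the closest precedents for Section 3. Our Lemma 4 is a gap statement of the same kind, and we claim no priority for that phenomenon. We prove it from scratch because hotlinks require a layered form with explicit parameters. Its gadget adapts the matrix scheme for private information retrieval [6].

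Linear programs indexed by paths, and their top-down sampling, come from work on group Steiner trees and max-min allocation [2, 4, 10]. Ranking by exponential clocks and paying the logarithm of the rank is a device of one-shot coding [18]. Serving many targets along disjoint paths is reminiscent of line broadcasting [9].

### 1.4 Organization

Section 2 gives the algorithms, Section 3 gives the lower bounds, and Section 4 lists what remains open.

## 2 Approximation Guarantee of a Mixing Algorithm

A *route* is a sequence $P=(u_0,\dots,u_t)$ with $u_0=r$ and $t\le\ell$, in which each node is a descendant of the previous one. Its length is $|P|=t$, and $Pw$ denotes its extension by $w$. A step that is not an edge of $G$ is a *jump*. We use variables $x_P\ge0$ subject to

$$x_{(r)}=1,\tag{1}$$

$$\sum_{w:\ Pw\text{ ends with a jump}}x_{Pw}\le x_P\qquad\text{for all }P,\tag{2}$$

$$\sum_{Q\text{ has prefix }P\text{ and ends at }v}x_Q\le x_P\qquad\text{for all }P,v.\tag{3}$$

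Let $X_t(v)$ be the sum of $x_Q$ over the routes of length $t$ that end at $v$. By (1) and (3), $\sum_tX_t(v)\le1$. Put

$$b_v=\sum_t t\,X_t(v)+\ell\Bigl(1-\sum_tX_t(v)\Bigr),\qquad D=6(\lceil\log n\rceil+1).$$

**Algorithm Mix($\ell$):**

1. Minimize $\sum_vp_vb_v$ subject to (1)–(3).
2. Compute an assignment $h_0$ with $d_{h_0}(v)\le D$ for all $v$ (Lemma 1).
3. Draw $K=\lceil32\cdot12^\ell\ln n\rceil$ independent assignments $h_1,\dots,h_K$ from $x$ (Lemma 3).
4. Give $h_0$ weight $1/2$ and every other $h_j$ weight $1/(2K)$. Output their mixture (Lemma 2).

**Theorem 1.** *For every integer $1\le\ell\le\log n$, the randomized algorithm Mix($\ell$) approximates Min-HAP on DAGs within $O((\log n)/\ell)$ in time $n^{O(\ell)}$.*

*Proof.* We use two facts shown later. By Lemma 3 (sampling), for $j\ge1$,

$$\Pr[d_{h_j}(v)\le12t]\ge6^{-t}X_t(v).$$

By Lemma 2 (mixing), the output $h$ satisfies $\mathbb E\,d_h(v)\le84\varphi(v)$ for given $h_0,\dots,h_K$. Here $\varphi(v)=\lceil-\log\sum_j\omega_j4^{-d_{h_j}(v)}\rceil$, and the $\omega_j$ are the weights.

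Take a shortest path tree of an optimal solution. Set $x_P=1$ for its paths from $r$ of length at most $\ell$, and $x_P=0$ otherwise. This is feasible, so the optimum of Step 1 is at most the optimal cost. It therefore suffices to prove $\mathbb E\varphi(v)=O(b_v(\log n)/\ell)$ for $v\ne r$.

Because of $h_0$, we always have $\varphi(v)\le2D+1$. This settles the case $b_v\ge\ell/2$.

Let $b_v<\ell/2$, and note that $b_v\ge1$. Markov's inequality gives $\sum_{1\le t\le2b_v}X_t(v)\ge1/2$. Hence $X_t(v)\ge2^{-t-1}$ for some $1\le t\le2b_v$. Each sample then has $d_{h_j}(v)\le12t$ with probability at least $12^{-t}/2$. By the Chernoff bound, at least $K12^{-t}/4$ samples do so, except with probability $n^{-2}$. In that case

$$\varphi(v)\le\lceil\log(8\cdot12^t\cdot4^{12t})\rceil\le32t\le64b_v.$$

Thus $\mathbb E\varphi(v)=O(b_v)$. Finally, both $K$ and the size of the linear program are $n^{O(\ell)}$. □

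### 2.1 Simulating Many Links by One

A *Kraft assignment* gives each node any finite number of links to descendants. The links have positive integer lengths $\lambda$, subject to $\sum2^{-\lambda}\le1/2$ at each node. Edges of $G$ keep length 1, and $\delta(v)$ denotes the resulting distance from $r$. We show that hotlinks can simulate any Kraft assignment.

**Proposition 1.** *Let $(u_a,w_a)$ be a finite family of pairs, where the target $w_a$ is a descendant of the source $u_a$. In polynomial time one can find*

*(i) disjoint couples $\{a,b\}$ of indices, each with a meeting node that is a descendant of both $u_a$ and $u_b$, and*

*(ii) for each $a$, a path in $G$ to $w_a$ that starts at some source or meeting node,*

*such that the paths are node-disjoint after their first nodes are deleted.*

*Proof.* For each $a$, fix a path from $u_a$ to $w_a$ and put a pebble on $w_a$. Scan the nodes in reverse topological order, and treat the pebbles on the current node $z$ as follows.

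- If $z$ is the source of one of them, they all stop.
- Otherwise, if there are at least two, they all stop, and two of them form a couple with meeting node $z$.
- Otherwise, the pebble on $z$, if there is one, moves back one edge along its path.

The reversed trajectories are the required paths. No pebble arrives at $z$ after $z$ has been scanned. So a node that one pebble leaves is visited by no other pebble. □

**Lemma 1 (simulation).** *From a Kraft assignment one can compute in polynomial time a hotlink assignment $h$ with $d_h(v)\le6\delta(v)$ for all $v$. In particular, one can achieve $d_h(v)\le D$ for all $v$.*

*Proof.* The second claim follows from the first by linking $r$ to every other node with length $\lceil\log n\rceil+1$.

A *request* $(u,w,\tau)$ consists of a source $u$, a target $w$ that is a descendant of $u$, and an integer deadline $\tau>\delta(u)$. It is *urgent* if $\tau=\delta(u)+1$. Fix a shortest path tree for $\delta$, and create the request $(u,w,\delta(w))$ for each link $(u,w)$ in it.

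We shall also record *demands* $(\{y,y'\},z)$, where $y\ne y'$ and $z$ is a descendant of both. A demand is met if $y$ or $y'$ gets the hotlink to $z$.

*Backward pass.* Process the deadlines $\tau$ in decreasing order. Apply Proposition 1 separately to the urgent and to the non-urgent requests with deadline $\tau$.

The non-urgent couples form a multigraph on the sources, possibly with loops. Orient it along Euler trails, so that each node has out-degree at most half its degree, rounded up. For a couple with tail $u$ and meeting node $z$, create the request $(u,z,\tau-1)$.

Fix $u$. Let $n_j$ count its tree links of length $j$, and let $k_j$ count all its requests with deadline $\delta(u)+j$. Then $k_j\le n_j+\lceil k_{j+1}/2\rceil$. Downward induction gives

$$k_j\le\Bigl\lceil\sum_{i\ge j}n_i2^{j-i}\Bigr\rceil,$$

so $k_1\le1$. Thus each node is the source of at most one urgent request. For each urgent couple, with sources $u,u'$ and meeting node $z$, record the demand $(\{u,u'\},z)$. The pairs in these demands are disjoint.

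*Forward pass.* We mark nodes, starting with $r$. Consider a family of paths from Proposition 1 whose first nodes are marked. To *serve* it, let $y$ be the last previously marked node on each path. If at most two nodes follow $y$, mark them. Otherwise mark the next two nodes $y',y''$ and the last node $w$, and record the demand $(\{y',y''\},w)$.

If the demands are met, every newly marked node is within three steps of a previously marked one. The pairs $\{y',y''\}$ are disjoint over the whole pass, by Proposition 1 and because their nodes were unmarked before.

For $\tau=1,2,\dots$, phase $\tau$ has two rounds, both concerning the requests with deadline $\tau$.

1. Serve the paths of the non-urgent requests. Then mark the meeting nodes of the urgent couples, and the out-neighbors in $G$ of all nodes marked before this phase.
2. Serve the paths of the urgent requests.

We claim that after phase $\tau$, all nodes with $\delta\le\tau$ and all targets of requests with deadline at most $\tau$ are marked. By induction, the paths of round 1 start at marked nodes, since their meeting nodes are targets with deadline $\tau-1$. Round 1 ensures the same for round 2. A node with $\delta=\tau$ is either a target with deadline $\tau$ or an out-neighbor of a node with $\delta=\tau-1$. This proves the claim.

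If all demands are met, each round increases the largest distance of a marked node by at most 3. Hence $d_h(v)\le6\delta(v)$.

Every demand names two nodes, and every node is named in the pairs of at most two demands. By Hall's theorem the demands can be matched to distinct nodes, so all of them can be met. □

### 2.2 Mixing

**Lemma 2 (mixing).** *Let $h_j$ be finitely many hotlink assignments, with distance functions $d_j$ and positive rational weights $\omega_j$ summing to 1. Put*

$$\mu(v)=\sum_j\omega_j4^{-d_j(v)},\qquad\varphi(v)=\lceil\log(1/\mu(v))\rceil.$$

*In randomized polynomial time one can compute a hotlink assignment $h$ with $\mathbb E\,d_h(v)\le84\varphi(v)$ for every $v$.*

*Proof.* By Lemma 1, it suffices to construct a Kraft assignment with $\mathbb E\delta(v)\le14\varphi(v)$. Note that $2^{-\varphi(v)}\le\mu(v)<2^{1-\varphi(v)}$, and that $\varphi(v)=0$ exactly when $v=r$.

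*Pieces.* Fix a shortest path tree $T_j$ of each $G\oplus h_j$. For every $j$ and all integers $0\le a<S\le\max_v\varphi(v)$, do the following.

Give each node $u$ the *time* $a+d_j(u)$, and keep the part of $T_j$ with times at most $S$. Call $u$ *late* if its time is at least $\varphi(u)$. The root is late. Cut the tree at its late nodes: each late node that has a child is the root of a *piece*, consisting of all downward paths from it whose inner nodes are not late. These pieces have *level* $S$ and *rate* $\omega_j2^{2a-S}$. Pieces from different triples $(j,a,S)$ are regarded as distinct.

A node is *active* in a piece if it has a child there. Apart from the root of the piece, active nodes are not late. A *candidate* for $v\ne r$ is a piece of level $\varphi(v)$ that contains $v$ as a non-root node with time $\varphi(v)$. We need two estimates.

**(a)** The candidates for $v$ have total rate at least $1/2$.

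Indeed, let $S=\varphi(v)$. Each $j$ with $d_j(v)\le S$ supplies a candidate with $a=S-d_j(v)$ and rate $2^S\omega_j4^{-d_j(v)}$. The sum is at least $2^S(\mu(v)-4^{-S-1})\ge1/2$.

**(b)** The pieces in which $u$ is active with time $s$ have total rate at most $\mu(u)2^s$.

Indeed, each $j$ and each $S>s$ supply at most one such piece, and its rate is $\omega_j4^{-d_j(u)}2^{2s-S}$.

*The assignment.* Give each piece $A$ an independent exponential clock $\xi_A$ with the rate of $A$. At each node $u$, sort the pieces in which $u$ is active by increasing *key*, defined as the time of $u$ in $A$ plus $\xi_A$. If the piece of rank $\rho$ contains a hotlink leaving $u$, give $u$ that link with length $2+2\lfloor\log\rho\rfloor$.

This is a Kraft assignment, since $\sum_{\rho\ge1}2^{-2-2\lfloor\log\rho\rfloor}=1/2$. There are polynomially many pieces. Only comparisons of keys are needed, so the clocks can be generated bit by bit.

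*Selecting pieces for a node.* Fix $v\ne r$ and put $v_1=v$. While $v_i\ne r$, let $A_i$ be the candidate for $v_i$ with the smallest clock. Let $\xi_i$ be that clock, and let $v_{i+1}$ be the root of $A_i$. Write $S_i=\varphi(v_i)$, and let $s_i$ be the time of the root in $A_i$. The root is late, so

$$S_{i+1}\le s_i<S_i.$$

The process therefore ends after $m\le\varphi(v)$ steps, with $S_{m+1}=0$.

The levels strictly decrease, so each step inspects fresh clocks. The minimum of independent exponentials is independent of the index attaining it. Hence (a) gives

$$\mathbb E[\xi_i\mid A_1,\dots,A_m]\le2.\tag{4}$$

Now condition on all $A_i$ and $\xi_i$. Every other clock is either unconditioned or conditioned to exceed a given value. So each unselected piece $A$ satisfies

$$\Pr[\xi_A\le z]\le z\cdot\operatorname{rate}(A)\qquad(z\ge0).\tag{5}$$

*A path to $v$.* For $u\in\bigcup_iA_i$, let $I(u)$ be the largest $i$ with $u\in A_i$. If $u\ne r$, then $u$ is not the root of $A_{I(u)}$, since otherwise it would also lie in the next selected piece.

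Starting at $v$, repeatedly move from the current node $y\ne r$ to its parent in $A_{I(y)}$. The index $I$ never decreases, and at most $S_i-s_i$ steps are taken in $A_i$. So the walk reaches $r$. It depends only on $A_1,\dots,A_m$.

Consider a step in $A_i$ that arrives at a node $u$ with time $s$. Put $e=\max\{0,s-\varphi(u)\}$. Then $e=s_i-S_{i+1}$ if $u$ is the root of $A_i$, and $e=0$ otherwise. Three kinds of pieces can precede $A_i$ at $u$.

- Selected pieces $A_{i'}$ with $i'>i$. There are at most $I(u)-i$ of them.
- Selected pieces $A_{i'}$ with $i'<i$. In such a piece, $u$ has time at least $S_{i'+1}\ge S_i+(i-i'-1)\ge s+(i-i')$. So at most $\xi_i$ of them precede $A_i$.
- Unselected pieces. Let $N$ be their number.

For every real $z$, the sum of $2^{s'}(z-s')$ over the integers $s'<z$ is at most $3\cdot2^z$. Thus (b) and (5) give

$$\mathbb EN\le\sum_{s'<s+\xi_i}\mu(u)2^{s'}(s+\xi_i-s')\le3\mu(u)2^{s+\xi_i}\le6\cdot2^{e+\xi_i}.$$

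The rank $\rho$ of $A_i$ at $u$ is at most $(1+\xi_i+N)\,2^{I(u)-i}$. Since $1+\xi_i\le2\cdot2^{\xi_i}$, Jensen's inequality bounds the expected length of the step by

$$2+2\,\mathbb E\log\rho\le8+2\xi_i+2e+2(I(u)-i).$$

The terms $I(u)-i$ telescope to at most $m$. The conditional expected length of the whole walk is therefore at most

$$\sum_i\bigl[(8+2\xi_i)(S_i-s_i)+2(s_i-S_{i+1})\bigr]+2m\le\sum_i(8+2\xi_i)(S_i-S_{i+1})+2\varphi(v).$$

By (4), $\mathbb E\delta(v)\le14\varphi(v)$. □

### 2.3 Sampling

Given a solution of (1)–(3) and $0<\theta\le1$, we sample routes from the top down, starting with $(r)$. For each sampled route $P$, every extension $Pw$ by an edge of $G$ is sampled independently with probability $\theta x_{Pw}/x_P$. Independently, at most one extension by a jump is sampled, with the same formula for its probability. This is possible by (2) and (3). A route $Q$ is then sampled with probability $\theta^{|Q|}x_Q$.

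**Proposition 2.** *Condition on $Q=(u_0,\dots,u_t)$ being sampled, and let $Q_i=(u_0,\dots,u_i)$. For $i<t$, let $\mathcal S_i$ consist of the sampled routes $R\ne Q_i$ whose longest common prefix with $Q$ is $Q_i$. The sets $\mathcal S_i$ are independent, and*

$$\Pr[R\in\mathcal S_i]\le\theta^{|R|-i}x_R/x_{Q_i}.$$

*Proof.* The sets depend on disjoint groups of random choices. At $Q_i$, the conditioning leaves the other extensions unaffected, except that it excludes the other jumps when $(u_i,u_{i+1})$ is a jump. □

**Lemma 3 (sampling).** *From a solution of (1)–(3) one can draw, in time $n^{O(\ell)}$, a hotlink assignment $h$ with $\Pr[d_h(v)\le12t]\ge6^{-t}X_t(v)$ for all $v$ and $t$.*

*Proof.* Take $\theta=1/3$. Call a sampled route *good* if none of its prefixes, itself included, has the same length and last node as another sampled route.

Condition on a route $Q$ of length $t$ being sampled. Any route that prevents $Q$ from being good lies in some $\mathcal S_i$, and for some $j>i$ it has length $j$ and ends at $u_j$. By Proposition 2 and (3), the expected number of such routes in $\mathcal S_i$ is at most $\sum_{j>i}3^{i-j}\le1/2$. By independence, $Q$ is good with conditional probability at least $2^{-t}$.

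At most one good route of length $t$ ends at $v$. So one exists with probability at least $6^{-t}X_t(v)$.

Let $t_0(u)$ be the least length of a good route ending at $u$. For each good route $Pw$ that ends with a jump $(u,w)$, give $u$ a link to $w$ of length $|P|-t_0(u)+2$. The links at $u$ have distinct lengths, all at least 2, so this is a Kraft assignment.

We show $\delta(w)\le2t_0(w)$ by induction on $t_0(w)$. If $Pw$ is a shortest good route to $w$ and $P$ ends at $u$, then

$$\delta(w)\le2t_0(u)+|P|-t_0(u)+2\le2(|P|+1).$$

Lemma 1 completes the proof. □

The same tools apply to the gain.

**Theorem 2.** *For every fixed $\varepsilon>0$, Max-HAP on DAGs has a randomized polynomial time $O(n^\varepsilon)$-approximation.*

*Proof.* Let $\ell=2\lceil2/\varepsilon\rceil$. We split the nodes into three classes, build one assignment for each class, and return the best of the three.

*Nodes with $d(v)>\ell$ and $d(v)\ge2D$.* The assignment with all distances at most $D$ saves at least $d(v)/2$.

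*Nodes with $\ell<d(v)<2D$.* Take a shortest path tree of $G$, with subtree sizes $\operatorname{sz}(\cdot)$. Each node $u$ links to at most one grandchild, choosing $w$ with probability $\operatorname{sz}(w)/\operatorname{sz}(u)$. Over the first $\ell/2$ double steps toward $v$, these ratios have product at least $1/n$. So $v$ saves a step with probability at least $n^{-2/\ell}$. Its expected saving is at least $d(v)n^{-\varepsilon/2}/(2D)$.

*Nodes with $d(v)\le\ell$.* Subject to (1)–(3), maximize the sum of $p_v\sum_t\max\{0,d(v)-t\}X_t(v)$ over these nodes. The value is at least their share of the optimal gain.

Sample with $\theta=1/(2\ell^2)$. Call a sampled route *private* if none of its prefixes has the same last node as another sampled route. The jumps of the private routes form a hotlink assignment.

Given that $Q$ is sampled, for each $i<j$ the expected number of routes in $\mathcal S_i$ that end at $u_j$ is at most $\theta$. So $Q$ is sampled and private with probability at least $\theta^\ell x_Q/2$. At most one private route ends at each node. Hence the expected gain is at least $\theta^\ell/2$ times the value of the linear program.

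The resulting factor is $O(n^{\varepsilon/2}\log n)=O(n^\varepsilon)$. □

## 3 Lower Bounds

We give a gap-producing reduction from the following problem.

**Agreement Problem:**
INSTANCE: Nonempty label sets $A_1,\dots,A_k$ of size at most $2^L$, where $k\ge2$. For each pair $e=\{i,j\}$, every label $a$ of $A_i$ or $A_j$ has a string $\operatorname{str}_e(a)\in\{0,1\}^L$.
GOAL: Decide whether there are $a_i\in A_i$ with $\operatorname{str}_e(a_i)=\operatorname{str}_e(a_j)$ for all $e=\{i,j\}$.

Two standard encodings show that this problem is hard.

- To find a $\kappa$-clique in a graph $H$, use $\kappa$ label sets consisting of vertices and $\binom\kappa2$ label sets consisting of oriented edges. The strings compare each edge with its two endpoints, and all other strings are zero. Here $k=O(\kappa^2)$ and $L=O(\log|H|)$. Clique is W[1]-complete [8].
- For 3-SAT with $s$ clauses, split the clauses evenly into $k$ groups. The labels are the satisfying assignments of a group, and the strings list the values of shared variables. Here $L=3\lceil s/k\rceil$. ETH excludes time $2^{o(s)}$ [12].

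### 3.1 Plays

There are constants $c_0\ge1$ and $0<\gamma<1$, and a polynomial time encoding of $L$ bits into $c_0L$ bits, such that distinct codewords differ in at least $\gamma(c_0+1)L$ positions [15]. Put

$$\eta=\Bigl(\frac{\gamma}{32k^2}\Bigr)^2,\qquad f=\lceil2k^2/\eta\rceil,\qquad F=2^f.$$

Let $m=O(k^8)$ be the least power of two that is at least $k^2f$. Let $t$ be the least multiple of $2k+1$ with $tm^2\ge c_0L$. We assume $L\ge Ck^{17}$ for a sufficiently large constant $C$. Then $tm^2\le(c_0+1)L$ and $t=\Omega(L/k^{16})$, and $t/k$ exceeds any constant we need.

Encode each $\operatorname{str}_e(a)$, pad it with zeros, and cut it into $t$ binary $m\times m$ matrices $Z_\beta(a)$. The indices $\beta$ are the *blocks* of $e$. If $e=\{i,j\}$ with $i<j$, its blocks *open* at level $i$ and *close* at level $j$. There are at most $k^2t$ blocks in all.

A *play* is a sequence $(a_1,\rho_1,\dots,a_k,\rho_k)$ with $a_i\in A_i$ and $\rho_i\in R_i$. An element of $R_i$ specifies a vector $y\in\mathbb Z_F^m$ for each block opening at level $i$, and a position $q=(q_1,q_2)\in[m]^2$ for each block closing at level $i$.

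A play updates a *state*, which is initially empty. At level $i$ the updates are as follows.

- An opening block $\beta$ gets the record $(y,z)$, where $z=Z_\beta(a_i)\,y$ over $\mathbb Z_F$.
- A closing block $\beta$ has its record $(y,z)$ replaced by $(q,y')$. Here $y'$ agrees with $y$ except that

$$y'_{q_2}=z_{q_1}-\bigl(1-Z_\beta(a_i)[q]\bigr)\,y_{q_2}.$$

The state does not store the labels. A *terminal* is an arbitrary assignment of a record $(q,y')$ to every block. Put $M_i=|R_1|\cdots|R_i|$, with $M_0=1$. The number of terminals is $M=M_k$.

Consider a block of $\{i,j\}$ with $i<j$, and let $Z=Z_\beta(a_i)$. Call the block *wrong* if $Z[q]\ne Z_\beta(a_j)[q]$. By construction,

$$y'_{q_2}=\sum_{l\ne q_2}Z[q_1,l]\,y'_l+\begin{cases}0&\text{if the block is wrong,}\\(2Z[q]-1)\,y_{q_2}&\text{otherwise.}\end{cases}\tag{6}$$

For given $Z$ and $q$, a wrong block thus has only $F^{m-1}$ possible vectors $y'$. For a block that is not wrong, $y\mapsto y'$ is a bijection.

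A set of plays has *width* at most $B$ if, for every $i$, its plays have at most $BM_{i-1}$ distinct prefixes $(a_1,\rho_1,\dots,\rho_{i-1},a_i)$.

**Lemma 4.**

*(i) If the labels $a_1,\dots,a_k$ agree on all pairs, then the plays with these labels reach all $M$ terminals.*

*(ii) In a no-instance, a set of plays of width at most $B$ reaches at most $2kBM\,2^{-\gamma t/16}$ terminals.*

*Proof.* (i) No block is ever wrong, so (6) gives a bijection in every block.

(ii) Fix a prefix ending with $a_i$. We count the possible final records of a block, given whether the block is wrong.

| Block | Number of possible final records |
|---|---|
| closed before level $i$ | $1$ |
| opened before level $i$, closing at level $i$ or later | at most $m^2$, one for each $q$ |
| opening at level $i$ or later | at most $m^2F^m$ |

The product of these bounds over all blocks is $M/M_{i-1}$. We distinguish two kinds of plays.

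First, suppose some pair has more than $\eta t$ wrong blocks, and let $i$ be the level at which they open. The prefix ending with $a_i$ determines their matrices. By (6), each of them reduces the count by a factor $F$. There are at most $2^{k^2t}$ possible sets of wrong blocks. So each prefix accounts for at most

$$2^{k^2t}F^{-\eta t}M/M_{i-1}\le2^{-t}M/M_{i-1}$$

terminals of this kind.

Second, suppose every pair has at most $\eta t$ wrong blocks. The binary entropy of $\eta$ is at most $2\sqrt\eta$. So there are at most $2^{2\sqrt\eta\,k^2t}=2^{\gamma t/16}$ possible sets of wrong blocks.

The labels of the play disagree on some pair. Let $i$ be the level at which its blocks close. For each prefix ending with $a_i$ that has a disagreeing pair closing at level $i$, fix one such pair $e$. The prefix determines both codewords of $e$, and they differ in at least $\gamma tm^2$ entries.

For uniformly random positions $q$, the blocks of $e$ are wrong independently, and the expected number of wrong blocks is at least $\gamma t$. Since $\eta\le\gamma/2$, the Chernoff bound shows that at most a $2^{-\gamma t/8}$ fraction of the position choices give at most $\eta t$ wrong blocks. So each prefix accounts for at most $2^{-\gamma t/16}M/M_{i-1}$ terminals of this kind.

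Summing over the $k$ levels and the at most $BM_{i-1}$ prefixes of each level proves (ii). □

### 3.2 The Reduction

**Lemma 5.** *There is a constant $c>0$ with the following property. An Agreement instance with $L\ge Ck^{17}$ can be transformed in time $2^{O(L)}$ into HAP instances $G_1$ and $G_2$, each with at least $2^{cL/k^{16}}$ nodes, such that*

*(i) for a yes-instance, $G_1$ has optimal cost at most $2k$, and $G_2$ has optimal gain at least $1$;*

*(ii) for a no-instance, $G_1$ has optimal cost at least $cL/k^{16}$, and $G_2$ has optimal gain at most $2^{-cL/k^{16}}$.*

*Proof.* Create a node for every state that arises in a play, and for every terminal. The empty state is the root $r$.

For each state $\sigma$ after level $i-1$, where $1\le i\le k$, create a directed path that starts at $\sigma$, passes one dummy node, and then passes new nodes $(\sigma,a)$ for all $a\in A_i$. Its edges are *chain edges*. For each $\rho\in R_i$, add a *wide edge of level $i$* from $(\sigma,a)$ to the state produced from $\sigma$ by $(a,\rho)$. These $|R_i|$ edges are distinct, because the new state records $\rho$.

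Finally, add a complete $\Delta$-ary *base tree* with root $r$, whose leaves are the terminals and whose other nodes are new. Take $\Delta=2$ in $G_1$ and $\Delta=M^{1/(2k+1)}$ in $G_2$. Both choices are possible, because $m$ and $F$ are powers of two and $2k+1$ divides $t$. Every terminal has probability $1/M$.

Both graphs are DAGs. Each level has at most $F^{2mk^2t}\le2^{2m^2t}=2^{O(L)}$ states, so the construction takes time $2^{O(L)}$. We also have $M\ge2^{(2k+1)t}$ and $|R_i|\ge2^t$. In $G_2$ every terminal has distance exactly $2k+1$, since a path to it outside the base tree has length at least $3k$.

(i) Let $a_1,\dots,a_k$ agree. Give each state $\sigma$ after level $i-1$ the hotlink to $(\sigma,a_i)$. By Lemma 4(i), every terminal is now within distance $2k$.

(ii) Fix an assignment $h$ and an integer $T\ge0$ with $\Delta^T\le2^{-t}M$. Put $B=3^{T+1}$. We count the terminals reached in $G\oplus h$ by paths from $r$ of length at most $T$.

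A path that visits a new node of the base tree uses only nodes of that tree. It has at most $\Delta+1$ options at each step. So there are at most $B\Delta^T\le BM2^{-t}$ such paths.

Any other path is determined by its sequence of edge types (chain, hotlink or wide) and by the values $\rho$ of its wide edges. It uses at most one wide edge of each level. Hence the number of these paths whose wide edges have exactly the levels in $J\subseteq[k]$ is at most

$$B\prod_{i\in J}|R_i|.\tag{7}$$

The paths with $J\ne[k]$ therefore reach at most $2^kBM2^{-t}$ terminals.

Consider a path with $J=[k]$. After reaching a state $\sigma$ by a wide edge, or starting at $\sigma=r$, it takes its next wide edge from a descendant of $\sigma$ in the next level. That node has the form $(\sigma,a)$. So the path describes a play, and it ends at the terminal of that play. By (7) with $J=\{1,\dots,i-1\}$, these plays have width at most $B$, and Lemma 4(ii) applies.

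Adding the three counts, the fraction of terminals within distance $T$ is at most

$$B\bigl(2^{-t}+2^{k-t}+2k\,2^{-\gamma t/16}\bigr)\le3^{T+k+2}\,2^{-\gamma t/16}.\tag{8}$$

In $G_1$, take $T=\lfloor\gamma t/64\rfloor$, so that $\Delta^T\le2^t\le2^{-t}M$. As $t/k$ is large, (8) is at most $1/2$. The cost is then at least $(T+1)/2\ge\gamma t/128$.

In $G_2$, take $T=2k$, so that $\Delta^T=M/\Delta\le2^{-t}M$. Only terminals within distance $T$ contribute to the gain. So the gain is at most

$$(2k+1)\,3^{3k+2}\,2^{-\gamma t/16}\le2^{-\gamma t/32}.$$

The lemma follows from $t=\Omega(L/k^{16})$. □

**Theorem 3.** *Let $\psi$ be a positive, computable, nondecreasing and unbounded function. Unless FPT = W[1], no deterministic polynomial time algorithm approximates Min-HAP on DAGs within $(\log n)/\psi(n)$, or Max-HAP on DAGs within $n^{1/\psi(n)}$.*

*Proof.* In Lemma 5 we have $\log n=O(L)$. The gap is $\Omega(L/k^{17})$ for the cost and $2^{\Omega(L/k^{16})}$ for the gain. Either algorithm thus separates the two cases once $\psi(n)$ exceeds a suitable constant times $k^{17}$. Since $n\ge2^{cL/k^{16}}$, this holds for all $L\ge L_0(k)$, for some computable $L_0(k)\ge Ck^{17}$.

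Encode a clique instance $(H,\kappa)$ as above, and pad its strings with zeros to length at least $L_0(k)$. It is then decided in time $2^{O(L_0(k))}|H|^{O(1)}$. This implies FPT = W[1]. □

**Theorem 4.** *Under ETH, no deterministic algorithm approximates Min-HAP on DAGs within $O((\log n)^{1/19})$ in time $n^{O((\log n)^{1/19})}$.*

*Proof.* Encode a 3-SAT instance with $s$ clauses using $k=\lceil s^{1/19}\rceil$. Then $L=\Theta(k^{18})$, so Lemma 5 applies for large $s$ and gives gap $\Omega(k)$. Also $(\log n)^{1/19}=O(k^{18/19})=o(k)$. The algorithm would therefore decide satisfiability in time $2^{O(Lk^{18/19})}=2^{o(s)}$. □

A randomized algorithm with one of these guarantees can be repeated polynomially many times to come within twice its factor with high probability. The same reductions then give bounded-error algorithms for Clique and 3-SAT.

## 4 Conclusion

For hotlinks in DAGs, the access cost can be approximated within a constant in randomized quasi-polynomial time. In randomized polynomial time, factor $\varepsilon\log n+O(1)$ for the cost and factor $O(n^\varepsilon)$ for the gain are achievable for every fixed $\varepsilon>0$. They cannot be improved to $o(\log n)$ and $n^{o(1)}$ unless Clique has a randomized fixed-parameter algorithm.

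Three questions remain. The constant in Theorem 1 is large, and we have not tried to optimize it. Under randomized ETH, the time needed for a constant factor lies between $n^{(\log n)^{1/19}}$ and $n^{O(\log n)}$, and the correct exponent is unknown. Finally, Proposition 1 uses a topological order, so Theorem 1 is not proved here for sites with cycles.

## References

1. Y. Asahiro, E. Miyano, T. Murata, and H. Ono. On approximation of bookmark assignments. In *Proc. MFCS'07*, LNCS 4708, pp. 115–124 (2007)
2. M. Bateni, M. Charikar, and V. Guruswami. MaxMin allocation via degree lower-bounded arborescences. In *Proc. STOC'09* (2009)
3. P. Bose, J. Czyzowicz, L. Gąsieniec, E. Kranakis, D. Krizanc, A. Pelc, and M. Vargas Martin. Strategies for hotlink assignments. In *Proc. ISAAC'00*, pp. 23–34 (2000)
4. D. Chakrabarty, J. Chuzhoy, and S. Khanna. On allocating goods to maximize fairness. In *Proc. FOCS'09* (2009)
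5. M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms* **33** (1999)
6. B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *J. ACM* **45** (1998)
7. K. Douïeb and S. Langerman. Near-entropy hotlink assignments. *Algorithmica* **58**, pp. 221–244 (2010)
8. R.G. Downey and M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* **141** (1995)
9. A.M. Farley. Minimum-time line broadcast networks. *Networks* **10** (1980)
10. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* **37** (2000)
11. M. Hajiaghayi and C. Yun. Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree. arXiv:2612.22610 (2026)
12. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **63** (2001)
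13. T. Jacobs. Constant factor approximations for the hotlink assignment problem. *ACM Trans. Algorithms* **7** (2011)
14. T. Jacobs. On the complexity of optimal hotlink assignment. *Algorithmica* **62** (2012)
15. J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* **18** (1972)
16. E. Kranakis, D. Krizanc, and S. Shende. Approximate hotlink assignment. *IPL* **90**, pp. 121–128 (2004)
17. E. Laber and M. Molinaro. Improved approximations for the hotlink assignment problem. *ACM Trans. Algorithms* **7** (2011)
18. C.T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* **64** (2018)
19. R. Matichin and D. Peleg. Approximation algorithm for hotlink assignments in web directories. In *Proc. WADS'03*, pp. 271–280 (2003)
20. Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711 (2026)
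21. Superpolylogarithmic hardness of approximation for Directed Steiner Tree and Node-Weighted Group Steiner Tree. arXiv:2612.31515 (2026)
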